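\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yex}{\mathcal{Y}_{\mathrm{ex}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{A Short Proof that all Supported Efficient Integer Flows Can Be
Enumerated in Output-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
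\maketitle

\begin{abstract}\small
This paper gives a short proof of a theorem of K\"onen and Stiglmayr: for
a fixed number of objectives, the supported efficient solutions of a
multi-objective integer minimum cost flow problem can be listed in
output-polynomial time. The weights are confined to a simplex that lies
inside the open positive orthant. A single loop over vertices then finds
every supported flow, and no search through the faces of the upper image
is needed. The running time is within the original bound.
\end{abstract}

\section{Introduction}

Minimum cost flows are a basic model of combinatorial optimization, and
with one objective they can be computed in strongly polynomial
time~\cite{AMO,Orlin}. With several objectives, one asks for the
\emph{efficient} flows, which cannot be improved in one objective without
a loss in another. For the \emph{multi-objective integer minimum cost flow}
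(MOIMCF) problem, listing them all is hard even when the time is measured
against the size of the output~\cite{BEMM,KS}. This directs attention to the
\emph{supported} flows, which minimize a weighted sum of the objectives
with strictly positive weights.

Eus\'ebio and Figueira~\cite{EF} showed how to obtain the supported flows
from zero-cost cycles once suitable weights are given. K\"onen and
Stiglmayr~\cite{KS} proved that the whole task is output-polynomial. For a
network with $n$ nodes, $m$ arcs and a fixed number $d$ of objectives,
their main theorem, as stated in the preprint, lists all $\cS$ supported
flows in time
\begin{equation}\label{eq:old}
 \Oh\Bigl(N^k\bigl(\poly(n,m)+N\log N+N^k\cS\,(m+n+N^kd)\bigr)\Bigr),
\end{equation}
where $k=\lfloor d/2\rfloor$ and $N$ is the number of extreme supported
points. Their proof first computes the facets of the upper image with the
dual Benson algorithm~\cite{ELS,BM}. A facet normal may have zero
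components, and then it cannot be used as a weight. They therefore search
recursively through intersections of adjacent facets until a combination
of the normals is positive. Each resulting weight is passed to the
algorithm of K\"onen, Schmidt and Spisla~\cite{KSS} for listing all
optimal flows.

The present proof avoids zero components from the start. By Cramer's rule,
it suffices to use weights in the simplex
$\{\lambda\colon\lambda_i\ge1,\ \sum_i\lambda_i=M\}$ for an explicit
number $M$. Over this simplex every vertex of the dual polyhedron gives a
positive weight, and one linear programming argument shows that these
weights reach every supported flow. The resulting time is
\begin{equation}\label{eq:new}
 \Oh\bigl(N^k\poly(n,m)+N^{d+1}+N^k\cS\,(m+n+N^k)\bigr),
\end{equation}
which is at most~\eqref{eq:old}. No result of~\cite{KS}, \cite{BM}
or~\cite{KSS} is assumed. Table~\ref{tab} compares the two proofs.

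\begin{table}[htb]\centering\footnotesize
\caption{The steps of the two proofs.}\label{tab}
\begin{tabular}{p{7.5em}p{15.5em}p{15.5em}}
\toprule
 & K\"onen and Stiglmayr~\cite{KS} & This paper\\
\midrule
Positive weights & recursion over intersections of facets
 & a smaller simplex (Lemma~\ref{lem:simplex})\\
Vertices & dual Benson algorithm and geometric duality, cited
 & one loop, analysed in Theorem~\ref{thm:main}\\
Optimal flows & cited from~\cite{KSS}
 & contraction of a forest (Lemma~\ref{lem:list})\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. The loop is the outer
approximation scheme behind the dual Benson algorithm~\cite{ELS}, and the
use of lexicographic minima to control its length is due to B\"okler and
Mutzel~\cite{BM}. Nemesch et al.~\cite{NRTW} run this scheme over an
arbitrary polytope of parameters, in order to find one optimal solution per
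parameter, and describe its history in parametric optimization. Weights
are kept away from zero for the purpose of approximation in~\cite{HRT}.
Listing all optima for finitely many weights is the plan of~\cite{EF,KS}.
Lemma~\ref{lem:list} is the theorem of~\cite{KSS}. Its proof below keeps
their binary partition, which goes back to Hamacher~\cite{Ham}, and
replaces their case analysis of depth-first search by the folklore
contraction test for cycles in a mixed graph. What this paper adds is the
observation that, over the smaller simplex, vertices alone suffice, and the
short analysis that results.

Section~\ref{sec:flows} fixes the notation and states the two classical
results that we use. Section~\ref{sec:weak} recalls why zero weights must
be excluded; the main proof does not depend on it. That proof is
Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes.

\section{Integer Network Flows with Several Objectives}\label{sec:flows}

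Let $D=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, finite
integer bounds $0\le l_a\le u_a$ on the arcs, and integer balances $b_v$ at
the nodes. A \emph{flow} is a vector $f\in\Z^A$ with $l\le f\le u$ whose
outflow minus inflow equals $b_v$ at every node $v$. We assume that the set
$\X$ of flows is nonempty. The number $d\ge2$ of objectives is fixed, and
constants in $\Oh(\cdot)$ may depend on it. The cost vector of $f$ is
$c(f)=(c^1(f),\dots,c^d(f))^\top$, where $c^i(f)=\sum_a c^i_af_a$. We take
the $c^i_a$ to be integers, as rational costs can be scaled. Put
\[
 \Y=\{c(f)\colon f\in\X\},\qquad
 \opt(\lambda)=\min_{y\in\Y}\lambda^\top y .
\]
A flow $f$ is \emph{optimal for} $\lambda\in\R^d$ if
$\lambda^\top c(f)=\opt(\lambda)$. Inequalities between vectors are read
componentwise, and $\one$ is the all-ones vector.

\begin{definition}
A flow $f$ is \emph{efficient}, and $c(f)$ is \emph{nondominated}, if no
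flow $g$ has $c(g)\le c(f)$ and $c(g)\ne c(f)$. A flow is \emph{supported}
if it is optimal for some $\lambda>0$; such a flow is efficient. An
efficient flow is \emph{weakly supported} if it is optimal for some
nonzero $\lambda\ge0$. The \emph{extreme supported points} are the vertices
of the \emph{upper image} $\mathcal P=\conv(\Y)+\R^d_{\ge0}$.
\end{definition}

Let $\cS$ be the number of supported flows, $\Yex$ the set of extreme
supported points, and $N=|\Yex|$. A point $y\in\Yex$ lies in $\Y$ and is the
unique minimizer over $\mathcal P$ of some linear function
$\lambda^\top(\cdot)$. Comparing $y$ with $y+e_i\in\mathcal P$ gives
$\lambda_i>0$ for all $i$. Hence $N\le\cS$.

Running times count arithmetic operations on numbers whose length is
polynomial in the input. An enumeration algorithm is
\emph{output-polynomial} if its time is polynomial in the sizes of input
and output. Besides elementary facts on polyhedra and graphs, we use the
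following two results.

\begin{thm}[\cite{Orlin}; {\cite[Chapters 9 and 10]{AMO}}]\label{thm:mcf}
For rational arc costs $\gamma$, one can compute in time $T=\poly(n,m)$ a
flow $f$ and potentials $\pi\in\mathbb Q^V$ such that the reduced costs
$\bar\gamma_{vw}=\gamma_{vw}-\pi_v+\pi_w$ satisfy $f_a=l_a$ whenever
$\bar\gamma_a>0$ and $f_a=u_a$ whenever $\bar\gamma_a<0$.
\end{thm}

\begin{thm}[Upper bound theorem~\cite{McM}]\label{thm:ubt}
For fixed $d$, a $d$-dimensional polytope with at most $p$ facets has
$\Oh(p^{\lfloor d/2\rfloor})$ vertices.
\end{thm}

\section{Output-Sensitivity of the Weakly Supported Flows}\label{sec:weak}

The second result of~\cite{KS} says that allowing zero weights makes the
problem hard. For completeness we include a proof. It is the reduction of
B\"okler et al.~\cite{BEMM}, specialized to \textsc{Partition} and combined
with an additional constant objective in the spirit of~\cite{KS2}.

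\begin{thm}[\cite{KS}]
Let $d\ge3$. If the weakly supported flows, or their cost vectors, can be
listed in output-polynomial time, then $\mathbf P=\mathbf{NP}$.
\end{thm}

\begin{proof}
Let $a_1,\dots,a_r$ be positive integers with sum $2K$, where $K\ge2$ is an
integer. It is NP-complete to decide whether some of them sum to
$K$~\cite{GJ}. Take nodes $v_0,\dots,v_r$. Join $v_{i-1}$ to $v_i$ by two
arcs with costs $(a_i,0)$ and $(0,a_i)$, and join $v_0$ to $v_r$ by two
direct arcs with costs $(K+1,0)$ and $(0,K+1)$. All arcs have bounds $0$
and $1$, and one unit is sent from $v_0$ to $v_r$. The other $d-2$
objectives are zero, so every efficient flow is weakly supported, with
weight $e_3$.

A flow that uses no direct arc costs $(x,2K-x)$ for a subset sum $x$. It is
dominated by a direct arc if $x\ne K$, and it is efficient if $x=K$. So the
list has exactly two entries for a no-instance, and it contains an entry of
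cost $(K,K)$ for a yes-instance. Run the algorithm for the polynomial time
allowed for two entries. The answer is no exactly if it halts without
listing an entry of cost $(K,K)$.
\end{proof}

\section{Enumerating the Supported Efficient Flows}\label{sec:main}

\subsection{A Simplex of Positive Weights}

Let $B=1+\max_i\sum_a|c^i_a|\,(u_a-l_a)$, so that $|c^i(f)-c^i(g)|\le B$
for all flows $f,g$ and all $i$. Define
\[
 M=d\cdot d!\cdot B^d,\qquad
 \Delta=\{\lambda\in\R^d\colon\lambda\ge\one,\ \one^\top\lambda=M\}.
\]

\begin{lem}\label{lem:simplex}
A flow is supported if and only if it is optimal for some
$\lambda\in\Delta$.
\end{lem}

\begin{proof}
All weights in $\Delta$ are positive. Conversely, let $f$ be supported.
Then the polyhedron
\[
 R=\{\lambda\colon\lambda\ge\one,\
 \lambda^\top(y-c(f))\ge0\text{ for all }y\in\Y\}
\]
is nonempty, by scaling a positive weight for $f$. It contains no line, so
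it has a vertex $v$. This vertex solves a nonsingular $d\times d$ system
whose coefficients and right-hand sides are integers of absolute value at
most $B$. Cramer's rule gives $v_i\le d!\,B^d$, so $\one^\top v\le M$. The
vector $(M/\one^\top v)\,v$ therefore lies in $\Delta\cap R$.
\end{proof}

\subsection{All Optimal Flows for One Weight}

\begin{lem}[\cite{KSS}]\label{lem:list}
The $F$ flows that are optimal for a given rational $\lambda$ can be
listed, each once, in time $\Oh(T+F(m+n))$.
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:mcf} to $\gamma=\sum_i\lambda_ic^i$. For any flow
$g$ we have $\gamma^\top(g-f)=\sum_a\bar\gamma_a(g_a-f_a)$, and each term
is nonnegative. So $g$ is optimal exactly if it agrees with $f$ wherever
$\bar\gamma_a\ne0$. After setting $l_a=u_a=f_a$ on these arcs, it remains
to list all flows of a network in which one flow $f$ is known.

\emph{Finding a second flow.} Ignore the arcs with $l_a=u_a$. Call an arc
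\emph{free} if $l_a<f_a<u_a$. Orient each other arc in the direction in
which $f$ can change: forward if $f_a=l_a$, backward if $f_a=u_a$. If the
free arcs contain an undirected cycle, push one unit around it. Otherwise
they form a spanning forest. Contract its trees, and let $H$ be the digraph
of the oriented arcs, loops included. A simple directed cycle of $H$ meets
each tree at most once, so tree paths complete it to a cycle around which
one unit can be pushed. Conversely, suppose that a flow $g\ne f$ exists. A
forest carries no nonzero circulation, so the numbers $|g_a-f_a|$ form a
nonzero nonnegative circulation on $H$, and $H$ has a directed cycle. Thus
graph search finds a second flow, or shows that there is none, in time
$\Oh(m+n)$.

\emph{Branching.} If there is no second flow, report $f$. Otherwise, name
the two flows $f$ and $g$ so that $f_a<g_a$ on some arc $a$. Recurse with
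upper bound $f_a$ on $a$ and known flow $f$, and then with lower bound
$f_a+1$ on $a$ and known flow $g$. Each split partitions the flows into two
nonempty classes. The recursion tree has $F$ leaves and hence $2F-1$ nodes.
\end{proof}

\subsection{The Algorithm}

For $\lambda>0$, let $y(\lambda)$ be the lexicographically smallest cost
vector of a flow optimal for $\lambda$. It can be read off the list of
Lemma~\ref{lem:list}. The face of $\mathcal P$ on which
$\lambda^\top(\cdot)$ is minimal is the convex hull of these cost vectors,
and $y(\lambda)$ is a vertex of that hull. Hence $y(\lambda)\in\Yex$.

For a nonempty set $Y\subseteq\Yex$, define the polyhedron
\[
 Q(Y)=\{(\lambda,t)\in\Delta\times\R\colon
 t\le\lambda^\top y\text{ for all }y\in Y\}.
\]
It has dimension $d$, is given by one equation and $|Y|+d$ inequalities,
and contains no line.

\begin{example}
In the three-objective instance of~\cite{KS}, the extreme supported points
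are $y^1=(8,16,6)$, $y^2=(12,12,6)$ and $y^3=(16,8,10)$. No facet of
$\mathcal P$ has a positive normal, so the recursion of~\cite{KS} is needed
to reach the edges $[y^1,y^2]$ and $[y^2,y^3]$. These edges are the optimal
faces for the weights $(1,1,M-2)$ and $(1,M/2,M/2-1)$, and both weights
belong to vertices of $Q(\Yex)$.
\end{example}

\begin{algorithm}[htb]
\KwData{the network $(D,l,u,b,c)$}
\KwResult{all supported flows}
$Y\gets\{y(\one)\}$;\quad $W\gets\varnothing$\;
\While{$Q(Y)$ has a vertex $(\lambda,t)$ with $\lambda\notin W$}{
 list the flows optimal for $\lambda$, and output those that are optimal
 for no $\mu\in W$\;
 $Y\gets Y\cup\{y(\lambda)\}$;\quad $W\gets W\cup\{\lambda\}$\;
}
\caption{SupportedFlows}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $d\ge2$ be fixed and $k=\lfloor d/2\rfloor$. Algorithm~\ref{alg}
outputs every supported flow exactly once, and nothing else. It runs in
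time~\eqref{eq:new}. In particular, it is output-polynomial and meets the
bound~\eqref{eq:old}.
\end{thm}

\begin{proof}
\textit{Correctness:} Each iteration uses a new weight, and the finitely
many polyhedra $Q(Y)$ have finitely many vertices, so the loop ends. Every
weight used is positive, so only supported flows are output. A flow that is
optimal for a weight in the final set $W$ is output exactly once, for the
first such weight. It remains to show that every supported flow $f$ is
optimal for a weight in $W$.

Let $Y$ be the final set, and maximize the linear function
$t-\lambda^\top c(f)$ over $Q(Y)$. It is bounded above because $\Delta$ is
compact and $Y\ne\varnothing$, so the maximum is attained at a vertex
$(\lambda,t)$. By Lemma~\ref{lem:simplex}, $f$ is optimal for some
$\mu\in\Delta$. The point $(\mu,\opt(\mu))$ lies in $Q(Y)$ and has value
$0$, so the maximum is nonnegative. As the loop has ended, $\lambda\in W$
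and thus $y(\lambda)\in Y$. Therefore
\[
 \lambda^\top c(f)\le t\le\lambda^\top y(\lambda)=\opt(\lambda),
\]
and $f$ is optimal for $\lambda$.

\textit{Run-time:} At most $N$ iterations enlarge $Y$. In any other
iteration $y(\lambda)$ is already in $Y$, so $t\le\opt(\lambda)$ and
$(\lambda,t)\in Q(\Yex)$. Being a vertex of the larger set $Q(Y)$, this
point is a vertex of $Q(\Yex)$. Adding a sufficiently small lower bound on
$t$ turns $Q(\Yex)$ into a polytope with at most $N+d+1$ facets and keeps
all its vertices. By Theorem~\ref{thm:ubt}, there are $\Oh(N^k)$ iterations
in total.

An iteration lists at most $\cS$ flows. For each of them it computes the
cost vector and compares with the stored values $\opt(\mu)$, $\mu\in W$. By
Lemma~\ref{lem:list}, this takes time $\Oh(T+\cS(m+n+N^k))$, which also
covers the computation of $y(\one)$.

The vertices are found by brute force. Each is the unique solution of
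$\one^\top\lambda=M$ together with $d$ of the inequalities taken as
equations; in particular, it has polynomial length. For a set of $d$
current inequalities, we solve this system and test in time $\Oh(N)$
whether the solution lies in $Q(Y)$ and has $\lambda\notin W$, keeping $W$
in a search tree. No set needs a second test, because $Q(Y)$ only shrinks
and $W$ only grows. There are $\Oh(N^d)$ such sets in the whole run, so
this costs $\Oh(N^{d+1})$.

These terms add up to~\eqref{eq:new}. Finally, $N\le\cS$ and
$d\le2k+1\le3k$ give $N^{d+1}\le N^{3k}\cS$. So \eqref{eq:new} is
polynomial in the input size and $\cS$, and each of its terms is bounded by
a term of~\eqref{eq:old}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Once the weights are confined to $\Delta$, the output-polynomial
enumeration of supported flows reduces to one loop and one chain of
inequalities. The network enters only through the bound $B$ and
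Lemma~\ref{lem:list}. The same proof therefore gives an output-polynomial
algorithm for any problem with a fixed number of polynomial-time computable
integer objectives, provided that a bound $B$ of polynomial length is known
and the optimal solutions of a weighted sum can be listed in
output-polynomial time.

For $d=2$, K\"onen and Stiglmayr~\cite{KS} also give a faster specialized
algorithm, which we have not revisited. They ask as well whether the
supported cost vectors, rather than the flows, can be listed in
output-polynomial time. Algorithm~\ref{alg} does not answer this, since
exponentially many flows may share one cost vector.

\begin{thebibliography}{99}\small

\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin.
\emph{Network Flows: Theory, Algorithms, and Applications}.
Prentice Hall, 1993.

\bibitem{BEMM} F.~B\"okler, M.~Ehrgott, C.~Morris and P.~Mutzel.
Output-sensitive complexity of multiobjective combinatorial optimization.
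\emph{J. Multi-Criteria Decis. Anal.} 24 (2017), 25--36.
arXiv:1610.07204.

\bibitem{BM} F.~B\"okler and P.~Mutzel.
Output-sensitive algorithms for enumerating the extreme nondominated points
of multiobjective combinatorial optimization problems.
In \emph{Algorithms -- ESA 2015}, LNCS 9294, 288--299.

\bibitem{ELS} M.~Ehrgott, A.~L\"ohne and L.~Shao.
A dual variant of Benson's ``outer approximation algorithm'' for multiple
objective linear programming.
\emph{J. Global Optim.} 52 (2012), 757--778.

\bibitem{EF} A.~Eus\'ebio and J.~R. Figueira.
On the computation of all supported efficient solutions in multi-objective
integer network flow problems.
\emph{European J. Oper. Res.} 199 (2009), 68--76.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Ham} H.~W. Hamacher.
A note on $K$ best network flows.
\emph{Ann. Oper. Res.} 57 (1995), 65--72.

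\bibitem{HRT} S.~Helfrich, S.~Ruzika and C.~Thielen.
Efficiently constructing convex approximation sets in multiobjective
optimization problems. arXiv:2305.15166, 2023.

\bibitem{KSS} D.~K\"onen, D.~Schmidt and C.~Spisla.
Finding all minimum cost flows and a faster algorithm for the $K$ best flow
problem. \emph{Discrete Appl. Math.} 321 (2022), 333--349.
arXiv:2105.10225.

\bibitem{KS} D.~K\"onen and M.~Stiglmayr.
An output-polynomial time algorithm to determine all supported efficient
solutions for multi-objective integer network flow problems.
\emph{Discrete Appl. Math.} 376 (2025), 1--14.
Preprint first posted on arXiv in May 2023.

\bibitem{KS2} D.~K\"onen and M.~Stiglmayr.
On supportedness in multi-objective integer linear programming.
\emph{J. Multi-Criteria Decis. Anal.} 32(3) (2025).

\bibitem{McM} P.~McMullen.
The maximum numbers of faces of a convex polytope.
\emph{Mathematika} 17 (1970), 179--184.

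\bibitem{NRTW} L.~Nemesch, S.~Ruzika, C.~Thielen and A.~Wittmann.
An adaptive algorithm for the approximation of general linear-parametric
optimization problems. arXiv:2606.17552, 2026.

\bibitem{Orlin} J.~B. Orlin.
A faster strongly polynomial minimum cost flow algorithm.
\emph{Oper. Res.} 41 (1993), 338--350.

\end{thebibliography}
\end{document}
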